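# Linear Speedup and a Sharp Threshold for the Switching Cost of Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-cost reinforcement learning (RL) counts policy switches when there is one agent and communication when there are several. We ask how often each member of a federation must switch its own deterministic policy. Consider episodic MDPs with $S$ states, $A$ actions and horizon $H$, and $M$ synchronized agents with random initial states, each running for $T$ steps. We propose Fed-LazyCover, a model-based algorithm with near-optimal regret at all times, under which each agent switches (i) $O(\lceil HSA/M\rceil\log(HSA)\log(MT))$ times for every $M$, and (ii) $O(HSA\log(HSA))$ times, **independently of $T$**, once $M\ge(1+\eta)(HSA+1)$ for a fixed $\eta>0$. Neither bound assumes a gap or a unique optimal policy. We prove that both bounds are nearly tight and that the threshold $M\approx HSA$ is asymptotically sharp. We also prove that no number of agents makes switching and communication independent of $T$ together.

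## 1 Introduction

Deploying a new policy is often more expensive than collecting data with an old one. For a single agent, near-optimal regret is attainable with $O(H^2SA\log T)$ policy switches [3], following the first logarithmic bound of [2]. If only the regret at a known final time matters, $\Theta(HSA\log\log T)$ switches are necessary and sufficient for $\tilde O(\sqrt T)$ regret [4]. A single agent with deterministic policies therefore cannot have a switching cost independent of $T$.

In federated RL (FRL), $M$ agents learn one MDP through a central server. Zhang, Zheng and Xue [1] cover both settings with one algorithm, FedQ-EarlySettled-LowCost. Its regret is $\tilde O(\sqrt{MH^2SAT})$ after a short burn-in, which matches the lower bound of [12] up to logarithmic factors. They bound its number of rounds, and they read this number as a switching cost when $M=1$ and as a communication cost when $M>1$.

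The members of a federation pay for deployments too. In [1], as in [6–9, 11], all agents share one policy and may all be redeployed in every round. None of the resulting bounds decreases with $M$. This leaves the following question:

> *How many times must each agent of a federation switch its policy, and can enough agents make this number independent of $T$?*

For a bandit with one agent per arm the answer is easy, since an agent moves only when its arm is eliminated. MDPs add two difficulties. First, a state of probability $q$ is discovered only after about $1/q$ episodes, so a good set of exploratory policies can become outdated at every time scale. Second, a policy whose actions all look plausible can still be too poor for near-optimal regret. Such policies must be played less and less often, which also costs switches.

**Summary of Our Contributions.**

(i) **Linear Speedup in Switching Cost.** Fed-LazyCover has near-optimal regret, and its switching cost per agent falls as $1/M$ until $M\approx HSA$. From there on it is polylogarithmic in all parameters.

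(ii) **Constant Switching Cost and a Sharp Threshold.** With $(1+\eta)(HSA+1)$ agents, the switching cost has a bound independent of $T$. With $(1-\eta)HSA$ agents this is impossible once $S$, $A$ and $H/(1+\log_AS)$ are large.

(iii) **Switching or Communication.** For every $M$, the number of switches plus the number of rounds must grow with $T$.

(iv) **Technical Novelty.** We maintain a policy cover by replacing one policy at a time. A potential argument shows that each agent is affected only logarithmically often between two action eliminations, however far apart they are.

**Table 1.** Switching cost per agent. For [1] and [8], the entry is the bound on the number of rounds.

| Algorithm | Near-optimal regret | Model-free | Switches per agent |
|---|---|---|---|
| UCB-Advantage [3], $M=1$ | ✓ | ✓ | $O(H^2SA\log T)$ |
| APEVE [4], $M=1$ | ✗ | ✗ | $O(HSA\log\log T)$ |
| Fed-UCBVI [8] | ✓ | ✗ | $\tilde O(HSA(\log T+M\log\log T))$ |
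| FedQ-EarlySettled-LowCost [1] | ✓ | ✓ | $O(MH^3SA\log T)$ |
| **This work**, any $M$ | ✓ | ✗ | $O(\lceil HSA/M\rceil\log(HSA)\log(MT))$ |
| **This work**, $M\ge(1+\eta)(HSA+1)$ | ✓ | ✗ | also $O(HSA\log(HSA))$ |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** The MDP has $S$ states, $A\ge2$ actions and $H\ge2$ steps. A triple $i=(s,a,h)$ has an unknown deterministic reward $r_i\in[0,1]$ and an unknown next-state distribution $P_i$. We add a root triple $\circ$ at step $0$, with reward zero, whose distribution $P_\circ$ is that of the initial state. There are then $D=HSA+1$ triples. An *edge* is a pair $(i,s')$ with $i$ at a step $h<H$.

**Policies and Value Functions.** All policies are deterministic and Markov. The value functions $V_h^\pi,V_h^\star,Q_h^\star$ are the usual ones, and $V_0^\pi=P_\circ V_1^\pi$. We write $q_i^\pi$ for the probability that $\pi$ visits $i$. For any other nonnegative kernel, the *occupancy* of $i$ is the total weight of the paths from $\circ$ to $i$ that agree with $\pi$.

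**Suboptimality Gap.** Let $\Delta_i=V_h^\star(s)-Q_h^\star(s,a)$ and $\Delta_\circ=0$, and let $\Delta_{\min}$ be the smallest positive gap. The gap of a policy is
$$g(\pi)=V_0^\star-V_0^\pi=\sum_iq_i^\pi\Delta_i .$$

### 2.2 The Federated Reinforcement Learning Framework

We use Assumptions (I) and (II) of [1]. The agents are **fully synchronized**, so each plays episodes $u=1,\dots,U$ in lockstep, where $T=HU$. The **initial states are random**, drawn independently from $P_\circ$. We do not use the G-MDP assumption of [1], which requires an essentially unique optimal policy.

Agent $m$ plays $\pi^{m,u}$ in episode $u$, and different agents may play different policies. Define
$$\mathrm{Regret}(u)=\sum_{m=1}^M\sum_{v=1}^u\big(V_1^\star-V_1^{\pi^{m,v}}\big)(s_1^{m,v}),\qquad N^m_{\rm switch}=\sum_{u=1}^{U-1}\mathbb I[\pi^{m,u+1}\ne\pi^{m,u}].$$

Between two episodes, the server or any agent may call for communication. Each party acts only on its own observations, earlier messages, the clock and random seeds, which may be shared. The number of communications is $N_{\rm round}$.

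## 3 Algorithm Design

### 3.1 Algorithm Details

Fix $\eta\in(0,1]$ and a failure probability $p$, and set
$$\nu=\Big\lceil\frac{(1+\eta)D}{M}\Big\rceil,\quad L=\nu M,\quad \alpha=\frac DL,\quad \lambda=e^{9/\eta},\quad \iota=\log\frac{12MS^2AT}{p},\quad B=200H^2S\iota .$$
For epoch $k=1,2,\dots$ and a large constant $c_0$ depending only on $\eta$, set
$$n_k=2^kH,\quad \tau_k=\frac{\alpha}{n_k},\quad \gamma_k=\frac B{n_k},\quad \epsilon_k=c_0\big(H\sqrt{\iota\tau_k}+H^3B\tau_k\big)+\frac{2H^2}{n_k}.$$
Note that $\epsilon_1\ge H$ and $\epsilon_k/2\le\epsilon_{k+1}\le\epsilon_k/\sqrt2$.

Epoch $k$ consists of $2H$ *short rounds* of length $n_k/(2H)$, followed by one *long round* of length $n_k$. In a round of length $n$, every agent plays $\nu n$ episodes and then reports its transition counts and rewards. The server keeps the cumulative counts $N_i$ and $N_{i,s'}$.

The server also keeps a set of *active* actions at each $(s,h)$, gap estimates $\hat\Delta_i$ with $\hat\Delta_\circ=0$, and a greedy policy $\hat\pi$. A policy is active if all its actions are active.

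**Frozen Model.** After each short round, every edge outside a set $F$ with $N_{i,s'}\ge200H^2\iota$ joins $F$. It receives the permanent value $\bar P_i(s')=(1-\frac1{4H})N_{i,s'}/N_i$. Outside $F$, $\bar P=0$. Let $\bar q^\pi$ be the occupancy under the current $\bar P$, and define
$$G(\pi)=\sum_i\bar q_i^\pi\hat\Delta_i,\qquad w(\pi)=\min\{1,\epsilon_k/G(\pi)\}.$$

**Lazy Rebalancing.** There are $L$ *slots*, $\nu$ per agent. Slot $l$ stores a policy $\pi^l$, a weight $w^l$ and a counter. Put $y_i=\sum_lw^l\bar q_i^{\pi^l}$. The slots are *balanced* if every active $\pi$ satisfies
$$\sum_i\frac{\bar q_i^\pi}{\gamma_k+y_i}\le\lambda\alpha\Big(1+\frac{G(\pi)}{\epsilon_k}\Big).\tag{1}$$
Both sides are affine in $\bar q^\pi$, so dynamic programming finds a violating policy whenever there is one.

The *share* of slot $l$ in triple $i$ is $\omega_{l,i}=w^l\bar q_i^{\pi^l}/(\gamma_k+y_i)$. The slot is *eligible* if $\max_i\omega_{l,i}\le1/2$ and $\sum_i\omega_{l,i}\le4\alpha/\eta$. While some $\pi$ violates (1), the server makes a *swap*. It takes an eligible slot with the smallest counter, stores $(\pi,w(\pi))$ there, and increments that counter.

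**Local Execution.** A slot has a *job* in the first and last rounds of every epoch, and in any round just before which it was swapped. In a round of length $n$, the job is to play $\pi^l$ for $\lceil w^ln\rceil$ consecutive episodes. An agent does its jobs at the start of the round. At all other times it continues the policy of its most recent job if that job had weight $1$, and it plays $\hat\pi$ otherwise.

**Central Estimation and Elimination.** After the long round, let $\hat P_i(s')=N_{i,s'}/N_i$ on $F$ and $0$ elsewhere. Let $\hat r_i=r_i\mathbb I[N_i>0]$. Let $\hat\zeta_i$ be the fraction of visits to $i$ that were followed by an edge outside $F$, with $0/0=0$. Put
$$z_i=\frac1{N_i+B},\qquad \beta_i=2HBz_i+H\hat\zeta_i,\qquad b_i=2H\sqrt{\iota z_i}+\beta_i .$$
Starting from zero at step $H+1$, and maximizing over the active actions $a$ with $i=(s,a,h)$, compute
$$\hat Q_i=\hat r_i+\hat P_i\hat V_{h+1},\qquad \hat V_h(s)=\max_a\hat Q_i,\qquad W_h(s)=\max_a\,(b_i+\hat P_iW_{h+1}).$$
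Set $\hat\Delta_i=\hat V_h(s)-\hat Q_i$, let $\hat\pi$ be greedy for $\hat Q$, and eliminate every action with $\hat\Delta_i>2W_h(s)$. A new *stage* begins at epoch 1, at epoch 2, and after every epoch that ends with an elimination.

**Algorithm 1 (Fed-LazyCover).** Start with all actions active, $F=\emptyset$, $\hat\Delta=0$ and any $\hat\pi$. For $k=1,2,\dots$, until episode $U$:

1. If a stage begins, set every $\pi^l=\hat\pi$.
2. Set every $w^l=w(\pi^l)$.
3. For each of the $2H+1$ rounds:
   - Swap until (1) holds. If this is the first round of a stage, then reset all counters to zero.
   - Let the agents play and report.
   - If the round is short, update $F$ and $\bar P$.
4. Update $\hat\Delta$ and $\hat\pi$, and eliminate actions.

### 3.2 Intuition behind the Algorithm Design

**Coverage at the Right Price.** Condition (1) says that the slots jointly cover every active policy, with poor policies covered less. The weights keep the regret of each slot at $O(\epsilon_k)$ per episode.

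**Weights Are Rarely Used.** A weight below $1$ forces its agent to switch in every epoch. It also shows that the policy has a gap of order $\epsilon_k$ or more. Such a policy loses an action within $O(\log H)$ epochs, and there are fewer than $HSA$ actions to lose.

**Each Triple Disturbs the Cover Briefly.** The floor $\gamma_k$ halves in every epoch. While a triple is far below the floor, it is ignored. Once it is far above, it is already covered. Within a stage, it causes swaps only during the $O(\log D)$ epochs in between.

## 4 Theoretical Guarantees

Constants in $O(\cdot)$ and $\lesssim$ depend only on $\eta$. The three upper bounds hold on one event of probability at least $1-p$.

### 4.1 Worst-Case Guarantees of Fed-LazyCover

**Theorem 4.1.** *With probability at least $1-p$, for all $u\le U$,*
$$\mathrm{Regret}(u)\le O\Big(\sqrt{MH^3SAu\,\iota}+(H^6S^2A\iota+MH^2)\log T\Big).$$

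At $u=U$ the leading term is $\sqrt{MH^2SAT\iota}$. Theorem 4.3 of [1], which also allows adversarial initial states, gives $O(\sqrt{MH^2SAT\iota^2}+H^6SA\iota^2+MH^5SA\iota^2)$. Our bound is no larger when $M\ge HS$.

**Theorem 4.2.** *With probability at least $1-p$, every agent satisfies*
$$N^m_{\rm switch}\le O\big(\lceil HSA/M\rceil\log(HSA)\log(MT)\big).$$
*If $M\ge(1+\eta)(HSA+1)$, then also*
$$N^m_{\rm switch}\le O\big(HSA\log(HSA)\big).$$
*Moreover, $N_{\rm round}=O(H\log T)$, and in the second case $O(MH^2S^2\log T)$ scalars are communicated.*

The switching bounds do not involve $p$. They can be made to hold surely by forbidding further switches once they are reached, which changes nothing on the good event. For comparison, the worst-case communication bound in [1] is $O(M^2H^4S^2A\log T)$.

### 4.2 Gap-Dependent Guarantees

The same algorithm has polylogarithmic regret, even when optimal actions are tied.

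**Theorem 4.3.** *With probability at least $1-p$,*
$$\mathrm{Regret}(U)\le O\Big(\Big(\frac{H^5SA\iota}{\Delta_{\min}}+H^6S^2A\iota\Big)(H+\log T)+MH^2\log T\Big).$$

The gap term exceeds the worst-variance case of [1, Theorem 4.7] by the factor $H+\log T$.

### 4.3 Lower Bounds

For $\Gamma\ge1$, call an algorithm *$(\Gamma,p)$-efficient* if on every MDP, with probability at least $1-p$, $\mathrm{Regret}(u)\le\Gamma\sqrt u$ for all $u\le U$. Fed-LazyCover is efficient with $\Gamma=\mathrm{poly}(M,H,S,A,\iota)$. For $S\ge3$, define
$$J=1+(A-1)\sum_{h=1}^{H-1}\min\{A^{h-1},S-2\},\qquad \kappa=\Big\lceil10^5M\Gamma^2\log\frac1p\Big\rceil,\qquad \Lambda=\lfloor\log_\kappa U\rfloor .$$
We have $J\ge(H-1-\lceil\log_AS\rceil)(S-2)(A-1)$. Hence $J\ge HSA/12$ if $H\ge2+2\lceil\log_AS\rceil$, which we assume when comparing bounds. Also $J/(HSA)\to1$ as $S$, $A$ and $H/(1+\log_AS)$ grow. For $\Gamma$ as above and large $T$, $\Lambda$ has order $\log T/\log(MHSA\iota)$.

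The next three theorems concern any $(\Gamma,p)$-efficient algorithm with $p\le1/(10J)$.

**Theorem 4.4.** *There is an MDP on which $\sum_m\mathbb E N^m_{\rm switch}\ge(J-M-1)\Lambda$. If all agents always share one policy, then $\mathbb EN^m_{\rm switch}\ge(J-2)\Lambda$ for every $m$, whatever $M$ is.*

For $M\le J/2$, this matches Theorem 4.2 up to factors logarithmic in $HSA\iota$. The two theorems also locate the threshold. The switching cost is unbounded in $T$ for $M\le J-2$ and bounded for $M\ge(1+\eta)(HSA+1)$. The second statement shows that the common-policy protocol of [1] admits no linear speedup in switching cost.

**Theorem 4.5.** *For every $M$, there is an MDP on which, with probability at least $3p$,*
$$N^1_{\rm switch}\ge\min\big\{J-1,\ \Lambda,\ \lfloor\log_{2J}(1/(3p))\rfloor\big\}.$$

Take $p=1/T$. Above the threshold, the best switching bound that holds with probability $1-p$ is then $\min\{HSA,\log T\}$, up to factors polylogarithmic in $MHSA\log T$.

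**Theorem 4.6.** *For every $M$, there is an MDP on which $\mathbb E\big[N_{\rm round}+\sum_mN^m_{\rm switch}\big]\ge\Lambda/8$.*

**Remark 4.7.** If the regret bound is required only at $u=U$, the three theorems hold with $\lfloor\log_2\Lambda\rfloor$ in place of $\Lambda\ge1$, so the threshold is unchanged. If initial states are adversarial, or only one agent generates episodes, one agent needs $(J-2)\Lambda$ switches in expectation for every $M$. Thus neither assumption of Section 2.2 can simply be dropped.

## 5 Conclusion

Federation reduces the switching cost per agent linearly up to about $HSA$ agents. Beyond that point the cost is bounded independently of $T$, and the dependence on $T$ necessarily remains in the communication.

Unlike the algorithm of [1], ours stores a transition model, and its lower-order regret term is quadratic in $S$. The constant bound improves on our logarithmic bound only when $\log(MT)$ exceeds $HSA$. A model-free version remains open, as does the optimal *expected* switching cost above the threshold.

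## References

[1] H. Zhang, Z. Zheng, L. Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. NeurIPS 2025. arXiv:2506.04626.

[2] Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS 2019.

[3] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

[4] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML 2022.

[5] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS 2022.

[6] Z. Zheng, F. Gao, L. Xue, J. Yang. Federated Q-learning: Linear regret speedup with low communication cost. arXiv:2312.15023.

[7] Z. Zheng, H. Zhang, L. Xue. Federated Q-learning with reference-advantage decomposition: Almost optimal regret and logarithmic communication cost. arXiv:2405.18795.

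[8] S. Labbi, D. Tiapkin, L. Mancini, P. Mangold, E. Moulines. Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. arXiv:2410.22908.

[9] H. Zhang, Z. Zheng, L. Xue. Gap-dependent bounds for federated Q-learning. arXiv:2502.02859.

[10] H. Zhang, L. Xue, Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.

[11] Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.

[12] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS 2018.

[13] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[14] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML 2014.

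[15] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. 2021.

[16] V. Fedorov. *Theory of Optimal Experiments.* Academic Press, 1972.

[17] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT 2019.

[18] É. Tardos. A strongly polynomial minimum cost circulation algorithm. Combinatorica, 1985.

[19] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Mathematics of Operations Research, 2011.

[20] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019.

[21] D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

[22] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. arXiv:1904.06309.

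[23] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. Lui, D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.

[24] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. JACM, 1992.

[25] M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML 2018.

---

**Organization of the appendix.** Appendix A discusses related work. Appendices B–E contain the tools. Appendices F, G and H prove Theorems 4.1, 4.2 and 4.3, and Appendix I proves the lower bounds.

## A Related Work

**RL with Low Switching Cost and Batched RL.** The switching bounds of [1–4, 9, 10] all grow with $T$, including the gap-dependent ones. The algorithm of [5] uses $O(H+\log\log T)$ batches of randomized policies. Spreading such a schedule over many agents is a natural way to obtain a speedup. Its number of batches still grows with $T$, however, and its regret guarantee concerns only the final time.

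**Federated and Distributed Learning.** The FRL algorithms of [1, 6–9, 11] use a common policy. The value of diversity among concurrent agents is emphasized in [25]. For cooperative bandits, [22, 23] obtain communication independent of $T$ while letting agents switch freely. Theorem 4.2 gives the opposite extreme for MDPs, and Theorem 4.6 shows that the two cannot be combined in the worst case.

**Techniques.** Truncating a model to frequent edges follows [4, 5], and action elimination follows [13]. Condition (1) combines the coverage criterion of [5] with the gap-dependent relaxation of [14, 15]. The induction comparing true and estimated gaps is modeled on [14]. Swaps are a form of the exchange method for optimal design [16, 17]. Charging a few scales of work to each permanent elimination is the principle behind strongly polynomial algorithms [18, 19].

The lower bounds use a tree embedding of a bandit as in [4], and time windows as in [20, 21]. The adversary in Theorem 4.5 resembles the one for uniform metrical task systems [24]. Theorem 4.6 uses the rectangle property from communication complexity.

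## B General Theorems

**Bernstein's inequality.** The average of $N$ i.i.d. variables in $[0,c]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2\iota/N}+c\iota/N$ of its mean with probability at least $1-2e^{-\iota}$.

**Azuma–Hoeffding inequality.** A sum of $n$ adapted variables in $[-c,c]$ exceeds the sum of their conditional means by more than $c\sqrt{2n\log(1/p)}$ with probability at most $p$.

**Multiplicative bounds.** Let $X_n\in[0,1]$ be adapted, with conditional means $Y_n$. Each of
$$\sum_{n\le N}X_n\le2\sum_{n\le N}Y_n+\iota,\qquad \sum_{n\le N}X_n\ge\frac12\sum_{n\le N}Y_n-\iota$$
holds for all $N$ with probability at least $1-e^{-\iota}$. This follows from Ville's inequality and $\mathbb E[e^{\pm X_n}\mid\text{past}]\le\exp((e^{\pm1}-1)Y_n)$.

## C Probability Events

Order the episodes by $(u,m)$. Let $\bar N_i$ be the sum of $q_i^\pi$ over the episodes played so far, where $\pi$ is the policy of the episode. Let $\sigma_i^2$ be the variance of $V_{h+1}^\star$ under $P_i$.

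**Lemma C.1.** *With probability at least $1-p$, the following hold at all times, for all triples and edges.*

*(a) $|N_{i,s'}-N_iP_i(s')|\le\sqrt{2N_iP_i(s')\iota}+\iota$.*

*(b) If $N_i>0$, the empirical mean of $V_{h+1}^\star$ after visits to $i$ is within $\sqrt{2\sigma_i^2\iota/N_i}+H\iota/N_i$ of $P_iV^\star_{h+1}$.*

*(c) $N_i\ge\bar N_i/2-\iota$.*

*(d) $\mathrm{Regret}(u)\le2\sum_m\sum_{v\le u}g(\pi^{m,v})+H\iota$.*

*Proof.* The successive next states observed at a fixed triple can be taken from an i.i.d. sequence. For (a) and (b), apply Bernstein's inequality to each prefix of length at most $MU$. For (c) and (d), apply the multiplicative bounds. The total failure probability is at most $6DSMUe^{-\iota}\le p$. ∎

Appendices D–H work on this event.

## D Key Lemmas

Let $\tilde q^\pi$ be the occupancy under the true kernel restricted to $F$, and let $\hat q^\pi$ be the occupancy under $\hat P$. Let $\zeta_i$ be the true probability that $i$ is followed by an edge outside $F$. Then $\chi(\pi)=\sum_i\tilde q_i^\pi\zeta_i$ is the probability that $\pi$ uses an edge outside $F$.

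**Lemma D.1.** *We have $\frac12\tilde q^\pi\le\bar q^\pi\le\tilde q^\pi\le q^\pi$. After each update of $F$, $\zeta_i\le4B/(N_i+B)$. At the end of an epoch,*
$$\tfrac12\tilde q^\pi\le\hat q^\pi\le2\tilde q^\pi,\qquad \hat\zeta_i\le2\zeta_i+2Bz_i,\qquad |\xi_i|\le2\sqrt{\sigma_i^2\iota z_i}+\beta_i\le b_i,$$
*where $\xi_i=\hat r_i+\hat P_iV_{h+1}^\star-r_i-P_iV^\star_{h+1}$.*

*Proof.* Write $X=N_{i,s'}$ and $\mu=N_iP_i(s')$. Lemma C.1(a) gives $X\le2\mu+2\iota$ and $\mu\le2X+4\iota$.

If $X\ge200H^2\iota$, then $\mu\ge99H^2\iota$ and so $|X/\mu-1|\le1/(4H)$. On $F$ we thus have $\bar P/P\in[1-\frac1{2H},1]$ and $|\hat P/P-1|\le\frac1{4H}$. A path has at most $H$ edges, which gives the occupancy bounds.

After an update, each edge outside $F$ has $\mu\le3B/S$. Hence $\zeta_i\le\min\{1,3B/N_i\}\le4B/(N_i+B)$.

The last two claims are trivial if $N_i\le B$, since then $2Bz_i\ge1$ and $|\xi_i|\le H$. Otherwise $1/N_i\le2z_i$. Summing $X\le2\mu+2\iota$ over the edges outside $F$ then bounds $\hat\zeta_i$. Lemma C.1(b) bounds $\xi_i$, because truncation to $F$ changes the empirical mean by at most $H\hat\zeta_i$. ∎

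**Lemma D.2.** *Every policy satisfies $\sum_iq_i^\pi\sigma_i^2\le2H^2$.*

*Proof.* Let $i_h$ be the triple visited at step $h$. Shifting the index, the sum is at most
$$\mathbb E_\pi\sum_{h=1}^H\big[V_h^\star(s_h)^2-(P_{i_h}V^\star_{h+1})^2\big].$$
Since $V_h^\star(s_h)\ge P_{i_h}V_{h+1}^\star$, each term is at most $2H(V_h^\star(s_h)-P_{i_h}V_{h+1}^\star)$. These terms telescope in expectation to at most $2H^2$. ∎

**Lemma D.3.** *At least $\eta L/4$ slots are always eligible. Each swap increases $\Phi=\sum_i\log(\gamma_k+y_i)$ by at least $\alpha$.*

*Proof.* The shares in each triple sum to at most $1$. So at most $D$ slots have a share above $1/2$, and at most $\eta L/4$ have total share above $4\alpha/\eta$. The first claim follows from $L-D\ge\eta L/2$.

Emptying an eligible slot lowers $\Phi$ by $-\sum_i\log(1-\omega_{l,i})\le2\sum_i\omega_{l,i}\le8\alpha/\eta$. The new policy violates (1), and $w(\pi)(1+G(\pi)/\epsilon_k)\ge1$. Inserting it therefore raises $\Phi$ by at least
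$$\log\Big(1+\sum_i\frac{w(\pi)\bar q_i^\pi}{\gamma_k+y_i}\Big)\ge\log(1+\lambda\alpha)\ge\alpha\log(1+\lambda)\ge\frac{9\alpha}\eta .$$
The middle step uses concavity and $\alpha\le1$. ∎

Since $0\le y_i\le L$, each rebalancing ends after at most $L\log(1+L/\gamma_k)$ swaps. In particular, it takes polynomial time.

## E Key Properties of the Estimated Gaps

Write $\phi_k(\pi)=1+g(\pi)/\epsilon_k$.

**Lemma E.1.** *Throughout epoch $k$, all optimal actions are active, and every active $\pi$ satisfies*
$$G(\pi)\le7g(\pi)+\epsilon_k/2,\qquad g(\pi)\le16G(\pi)+\epsilon_k,\qquad g(\pi)\le H^3\epsilon_k.\tag{2}$$

We prove this by induction together with the next lemma.

**Lemma E.2.** *Suppose Lemma E.1 holds in epoch $k$. At the end of that epoch, every $\pi$ that was active in it satisfies*
$$\sum_i\hat q_i^\pi z_i\lesssim\tau_k\phi_k(\pi),\qquad \chi(\pi)\lesssim HB\tau_k\phi_k(\pi),\qquad \sum_i\hat q_i^\pi\beta_i\lesssim H^2B\tau_k\phi_k(\pi).$$
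*The implied constants do not depend on $c_0$.*

*Proof of Lemma E.2.* By (1) and (2), in every round
$$\sum_i\frac{\bar q_i^\pi}{\gamma_k+y_i}\le7\lambda\alpha\,\phi_k(\pi).\tag{3}$$
At the end of a round of length $n$, each slot has played its current policy at least $w^ln$ times. It did so either in this round or in an earlier short round of the epoch. Thus $\bar N_i\ge ny_i$. Since $n\gamma_k\le B$, Lemma C.1(c) gives
$$N_i+B\ge\tfrac n2(\gamma_k+y_i).\tag{4}$$
The first claim follows from (3) and (4) for the long round, together with $\hat q^\pi\le4\bar q^\pi$.

For the second claim, let $F_j$ be the set $F$ after $j$ short rounds of the epoch. Hold these sets fixed and draw a fresh trajectory of $\pi$. Let $h_j\in\{0,\dots,H-1,\infty\}$ be the step of its first edge outside $F_j$. Lemma D.1, (3) and (4) give
$$\Pr(h_j=h_{j-1}<\infty)=\sum_i\tilde q_i^\pi(F_{j-1})\,\zeta_i(F_j)\lesssim\frac{B\alpha\,\phi_k(\pi)}{n_k/(2H)} .$$
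The sequence $h_0,\dots,h_{2H}$ is nondecreasing. If $h_{2H}<\infty$, it increases at most $H-1$ times, so at least $H$ of these $2H$ events occur. Hence $\chi(\pi)\le2\max_j\Pr(h_j=h_{j-1}<\infty)$, as required.

The third claim follows from the first two, because $\sum_i\hat q_i^\pi\hat\zeta_i\le4\chi(\pi)+2B\sum_i\hat q_i^\pi z_i$. ∎

*Proof of Lemma E.1.* In epoch 1, $G=0$ and $g\le H\le\epsilon_1$. Assume the lemma in epoch $k$, and write $\epsilon=\epsilon_k$ and $\theta=1/100$. By Cauchy–Schwarz and Lemmas D.1, D.2 and E.2, every $\pi$ active in epoch $k$ satisfies
$$\sum_i\hat q_i^\pi|\xi_i|\lesssim H\sqrt{\iota\tau_k\phi_k(\pi)}+H^2B\tau_k\phi_k(\pi),\qquad \sum_i\hat q_i^\pi b_i\lesssim H\sqrt{H\iota\tau_k\phi_k(\pi)}+H^2B\tau_k\phi_k(\pi).$$
For sufficiently large $c_0$ it follows that
$$\sum_i\hat q_i^\pi|\xi_i|+H^2\chi(\pi)\le\theta(\epsilon+g(\pi)),\qquad \sum_i\hat q_i^\pi b_i\le\theta\epsilon\Big(\sqrt{H\phi_k(\pi)}+\frac{\phi_k(\pi)}H\Big).\tag{5}$$

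**Optimal actions survive.** We have $\hat Q_i-Q_h^\star(s,a)=\xi_i+\hat P_i(\hat V_{h+1}-V_{h+1}^\star)$. Backward induction therefore gives, for all active actions,
$$|\hat Q_i-Q^\star_h(s,a)|\le W_h(s),\qquad|\hat V_h(s)-V_h^\star(s)|\le W_h(s).\tag{6}$$
So an optimal action has $\hat\Delta_i\le2W_h(s)$.

**Estimated and true gaps are comparable.** Let $\hat V_0^\pi$ be the value of $\pi$ under $(\hat r,\hat P)$. Unrolling the Bellman equations gives
$$V_0^\star-\hat V_0^\pi=\sum_i\hat q_i^\pi(\Delta_i-\xi_i).$$
After a trajectory first leaves $F$, its remaining gaps sum to at most $H$ in expectation. Thus
$$\tfrac12\big(g(\pi)-H\chi(\pi)\big)\le\sum_i\hat q_i^\pi\Delta_i\le2g(\pi).\tag{7}$$
With (5), this yields $g(\pi)/4-\theta\epsilon\le V_0^\star-\hat V_0^\pi\le3g(\pi)+\theta\epsilon$. An optimal policy is active, so $\hat V_0=\max_\pi\hat V_0^\pi$ is within $\theta\epsilon$ of $V_0^\star$. Hence $\hat g(\pi):=\sum_i\hat q_i^\pi\hat\Delta_i=\hat V_0-\hat V_0^\pi$ satisfies
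$$g(\pi)/4-2\theta\epsilon\le\hat g(\pi)\le3g(\pi)+2\theta\epsilon.\tag{8}$$

The kernel $\bar P$ only grows. So throughout epoch $k+1$, $\bar q^\pi$ lies between $\hat q^\pi/4$ and $q^\pi$. Also $0\le\hat\Delta_i\le H$ and $\sum_i(q_i^\pi-\tilde q_i^\pi)\le H\chi(\pi)$. Throughout epoch $k+1$, therefore,
$$\hat g(\pi)/4\le G(\pi)\le2\hat g(\pi)+H^2\chi(\pi).$$
By (5) and (8), $G\le7g+5\theta\epsilon$ and $g\le16G+8\theta\epsilon$. Since $\epsilon\le2\epsilon_{k+1}$, the first two parts of (2) follow.

**Surviving policies have small gaps.** Let $\pi$ survive. Let $\pi^{(h)}$ follow $\pi$ before step $h$, and follow the maximizers defining $W$ from step $h$ on. This policy was active in epoch $k$, so $\phi_k(\pi^{(h)})\le2H^3$. By the elimination rule and (5),
$$\hat g(\pi)\le2\sum_{i=(s,a,h)}\hat q_i^\pi W_h(s)\le2\sum_{h=1}^H\sum_i\hat q_i^{\pi^{(h)}}b_i\le7\theta H^3\epsilon .$$
Then (8) gives $g(\pi)\le36\theta H^3\epsilon\le H^3\epsilon_{k+1}$. ∎

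We record the consequences of (2). Since $G(\hat\pi)=0$, we have $g(\hat\pi)\le\epsilon_k$. Any weight $w$ assigned to a policy $\pi$ in epoch $k$ satisfies
$$w\,g(\pi)\le17\epsilon_k,\qquad \frac1{7\phi_k(\pi)}\le w\le\frac{18}{\phi_k(\pi)},\qquad w=1\ \text{ if }g(\pi)\le\epsilon_k/14.\tag{9}$$

## F Proof of the Worst-Case Regret (Theorem 4.1)

By Lemma C.1(d), it suffices to sum $g$ over the episodes played. By (9), a job in a round of length $n$ contributes at most $17\epsilon_kn+H$. Every other episode contributes at most $17\epsilon_k$, since the most recent job belongs to the current epoch. Epoch $k$ therefore contributes at most
$$68Ln_k\epsilon_k+3LH^2\le70Ln_k\epsilon_k\lesssim H\sqrt{\iota DLn_k}+H^3BD+LH^2.\tag{10}$$

If episode $u$ lies in epoch 1, the regret is at most $4LH^2$. If it lies in epoch $k\ge2$, then epoch $k-1$ is complete, so $Ln_k\le Mu$ and $k\le\log_2T$. The square-root terms in (10) grow geometrically. Summing over the epochs and using $L\le M+2D$ proves the theorem. ∎

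## G Proof of the Switching and Communication Costs (Theorem 4.2)

Within a stage, the set of active policies is fixed. Let $q_i^{\max}$ and $g^{\max}$ be the maxima of $q_i^\pi$ and $g(\pi)$ over this set. Call an epoch *quiet* if $g^{\max}\le\epsilon_k/14$, and *busy* otherwise.

The quiet epochs come first in the stage, and by (9) all weights in them equal $1$. In a busy epoch, (2) gives $g^{\max}/H^3\le\epsilon_k<14g^{\max}$. Each stage therefore has $O(\log H)$ busy epochs.

**Lemma G.1.** *After the counters are reset, each slot is swapped $O(\log L)$ times in the first stage and $O(\log D)$ times in each later stage.*

*Proof.* Consider the potential
$$\Psi=\sum_i\log\frac{\gamma_k+Lq_i^{\max}}{\gamma_k+y_i}\ \ge0 .$$
A swap lowers $\Psi$ by at least $\alpha$, by Lemma D.3. Updating $\bar P$ cannot raise it. The first stage is a single epoch with $\gamma_1\ge1$, so $\Psi\le D\log(1+L)$ and there are $O(L\log L)$ swaps. Now consider a later stage.

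**Initial value.** Let $\pi$ be active in epoch $k\ge2$, and take $\chi(\pi)$ from the end of epoch $k-1$. Then $q_i^\pi\le2\bar q_i^\pi+\chi(\pi)$. Lemma E.2 and (2) give $L\chi(\pi)\lesssim H^4D\gamma_k$. When the slots are balanced, (3) gives $L\bar q_i^\pi\lesssim H^3D(\gamma_k+y_i)$. So for some $R=O(H^4D)$, balanced slots satisfy
$$Lq_i^{\max}\le R(\gamma_k+y_i).\tag{11}$$
In particular, $\Psi\le D\log(1+R)$ when the counters are reset.

Between consecutive epochs of the stage, we first halve $\gamma$ and then recompute the weights.

**Halving the floor.** The slots are still balanced from the long round, so (11) applies. Put $x_k=Lq_i^{\max}/\gamma_k$. The $i$-th term of $\Psi$ rises by
$$\log\frac{1+2x_k}{1+x_k}-\log\frac{\gamma_k+2y_i}{\gamma_k+y_i}.$$
Dropping the second logarithm bounds this by $\min\{1,x_k\}$. Bounding the first logarithm by $\log2$ bounds it by $\gamma_k/(\gamma_k+y_i)\le R/x_k$. Since $x_k$ doubles in every epoch,
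$$\sum_k\min\{1,\ x_k,\ R/x_k\}\le5+\log_2R,$$
regardless of the length of the stage.

**Recomputing the weights.** On entering a quiet epoch, all weights become $1$, so $\Psi$ does not rise. On entering a busy epoch, (9) and $\phi_{k+1}\le2\phi_k$ show that each weight falls by a factor of at most $252$. Then $\Psi$ rises by at most $D\log252$, and this happens $O(\log H)$ times.

The initial value and all increases total $O(D\log D)$. Hence the stage has $O(L\log D)$ swaps.

**Sharing the swaps.** In any stage, suppose a slot with counter $x$ is chosen. Every eligible slot then has counter at least $x$, and there are at least $\eta L/4$ of them. So $x$ is at most $4/(\eta L)$ times the number of swaps since the reset. ∎

*Proof of Theorem 4.2.* An agent switches only at the start or end of a job. Each slot has two regular jobs per epoch, and at most one further job per swap counted in Lemma G.1. There are $O(\log T)$ epochs, and no more stages than epochs. Hence
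$$N^m_{\rm switch}\lesssim\nu(\log L+\log D\log T),$$
which gives the first bound.

Now let $\nu=1$. The first stage has $2H+1$ rounds and costs $O(H)$ switches. During the quiet epochs of a later stage, the agent always plays the policy in its slot. It therefore switches only at the start of the stage and after swaps. The busy epochs add $O(\log H)$ regular jobs. By Lemma G.1, the whole stage costs $O(\log D)$ switches. There are at most $2+HS(A-1)\le D$ stages, which gives the second bound.

Each epoch has $2H+1$ rounds. When $\nu=1$, an agent plays at most two deterministic policies in a round. It then receives $O(HS)$ scalars and reports $O(HS^2)$ nonzero counts and rewards. ∎

## H Proof of the Gap-Dependent Regret (Theorem 4.3)

Let $g_k$ be the largest gap of a policy active in epoch $k$, and let $\bar\phi_k=1+g_k/\epsilon_k\le2H^3$. By (6), an action that survives epoch $k$ has $\Delta_i\le4W_h(s)$.

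Follow the maximizers defining $W$ from $(s,h)$ under $\hat P$. Let $X$, $Y$ and $Z$ be the expected sums of $2H\sqrt{\iota z}$, $\beta$ and $z$. Then $W_h(s)=X+Y$, and $X^2\le4H^3\iota Z$ by Cauchy–Schwarz. A positive gap is at most $8X$ or at most $8Y$, so
$$\Delta_i\le8Y+256H^3\iota Z/\Delta_{\min}.$$
Sum this over a surviving policy, using the policies $\pi^{(h)}$ of Appendix E. Lemma E.2 and (7) give
$$g_{k+1}\le\Xi\,\tau_k\bar\phi_k,\qquad \Xi=O\big(H^3B+H^4\iota/\Delta_{\min}\big).$$

The ratio $\tau_k/\epsilon_k$ decreases to zero. Let $k_0$ be the first index with $\Xi\tau_k/\epsilon_k\le1/(4H)$. For $k\ge k_0$ we have $\bar\phi_{k+1}\le1+\bar\phi_k/(2H)$, so $\bar\phi_k\le2$ for $k\ge k_0+3$. Each epoch $k\ge k_0+4$ therefore contributes at most $2Ln_kg_k\le8D\Xi$.

If $k_0=1$, the earlier epochs contribute $O(LH^2)$. Otherwise, minimality gives $Ln_{k_0}\epsilon_{k_0}\le8HD\Xi$. By (10), the earlier epochs then contribute $O(HD\Xi+(H^3BD+LH^2)\log T)$. Adding these bounds and applying Lemma C.1(d) completes the proof. ∎

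## I Proof of the Lower Bounds (Theorems 4.4–4.6)

### I.1 Auxiliary Lemmas

**The instances.** Reserve two absorbing states, $+$ and $-$. The only nonzero reward is $1$, received in state $+$ at step $H$. At each step $h\le H-1$, use $\min\{A^{h-1},S-2\}$ of the other states. The single used state at step 1 is the initial state.

Give each used state at steps $2,\dots,H-1$ its own parent among the used triples of the preceding step, with a deterministic transition. The remaining $J$ used triples are *arms*. Arm $j$ leads to $+$ with probability $\mu_j$, and to $-$ otherwise. Each policy plays exactly one arm, so changing arms requires a switch. We take $\mu\in[1/4,3/4]^J$.

**Windows.** Let $u_k=\kappa^k$. For $1\le k\le\Lambda$, window $k$ consists of the episodes $u_{k-1}+1,\dots,u_k$. Put
$$\delta_k=\Big(100\sqrt{Mu_{k-1}\log(1/p)}\Big)^{-1}.$$
Let $\mathcal H_k$ consist of all random seeds and everything that happens before window $k$. It determines the policies used in the first episode of the window.

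**Lemma I.1.** *(a) On any instance, the probability that agent 1 plays only arms with gap at least $\delta_k$ during window $k$ is at most $p$.*

*(b) If $\|\mu-\mu'\|_\infty\le\delta_k$ and $f\in[0,1]$ is a function of $\mathcal H_k$, then $\mathbb E_{\mu'}f\ge0.9\,\mathbb E_\mu f-p$.*

*Proof.* (a) On this event, $\mathrm{Regret}(u_k)\ge\delta_ku_k/2>\Gamma\sqrt{u_k}$.

(b) The log-likelihood ratio of $\mu$ to $\mu'$ on $\mathcal H_k$ has $Mu_{k-1}$ increments. Each lies in $[-4\delta_k,4\delta_k]$ and has conditional mean at most $6\delta_k^2$ under $\mu$. By Azuma–Hoeffding, their sum is below $0.1$ with $\mu$-probability at least $1-p$. Hence $\mathbb E_{\mu'}f\ge e^{-0.1}(\mathbb E_\mu f-p)$. ∎

### I.2 Proofs of the Theorems

*Proof of Theorem 4.4.* Let $\mu\equiv1/2$, and let $E$ be the event that no agent plays arm $j$ in window $k$. Obtain $\mu'$ by raising $\mu_j$ by $\delta_k$. The function $f=\Pr(E\mid\mathcal H_k)$ is the same under both instances, because on $E$ the window contains no outcome of arm $j$. Lemma I.1 gives $p\ge\mathbb E_{\mu'}f\ge0.9\Pr_\mu(E)-p$. So $\Pr_\mu(E)\le3p\le1/J$.

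In expectation, at least $J-1$ distinct arms are thus played in each window. Playing $x$ distinct arms requires at least $x-M$ switches inside the window. Under a common policy, it requires $x-1$ switches of every agent. Summing over the windows proves both claims. ∎

*Proof of Theorem 4.5.* Start from $\mu^0\equiv1/2$. We choose distinct arms $j_1,j_2,\dots$, and obtain $\mu^k$ from $\mu^{k-1}$ by lowering arm $j_k$ by $\delta_k$. Let $E_k$ be the event that, by episode $u_k$, agent 1 has played all of $j_1,\dots,j_k$ and at least one other arm. We show that $\Pr_{\mu^k}(E_k)\ge(2J)^{-k}$ for every $k$ up to the minimum in the theorem. This is trivial for $k=0$.

Given the claim for $k-1$, the pigeonhole principle provides a new arm $j_k$ with the following property. Under $\mu^{k-1}$, agent 1 has played $j_1,\dots,j_k$ by episode $u_{k-1}$ with probability at least $2(2J)^{-k}$. By Lemma I.1(b), the same event has probability at least $1.8(2J)^{-k}-p$ under $\mu^k$.

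Since $k<J$ and $\delta_k$ is decreasing, all of $j_1,\dots,j_k$ have gap at least $\delta_k$ under $\mu^k$. Lemma I.1(a) now gives
$$\Pr_{\mu^k}(E_k)\ge1.8(2J)^{-k}-2p\ge(2J)^{-k},$$
because $(2J)^{-k}\ge3p$. On $E_k$, agent 1 has switched at least $k$ times. ∎

*Proof of Theorem 4.6.* Let $Z$ be the event that no switch and no communication occurs between consecutive episodes of window $k$. Let $a_m$ be the first arm that agent $m$ plays in the window. As long as nobody communicates, each agent depends only on $\mathcal H_k$ and its own outcomes. Hence
$$f_\mu:=\Pr_\mu(Z\mid\mathcal H_k)=\psi_0\prod_{m=1}^M\psi_m(\mu_{a_m}),$$
where the number $\psi_0\in\{0,1\}$ and the $[0,1]$-valued functions $\psi_m$ are determined by $\mathcal H_k$.

Fix $x\in[1/4,1/2]$ and $x'=x+\delta_k$, and identify each with the corresponding constant vector. Put $f=f_xf_{x'}$, $\mu'=(x',x,\dots,x)$ and $\mu''=(x,x',\dots,x')$. The product form gives $f_{\mu'}\ge f$ and $f_{\mu''}\ge f$.

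Arm $a_1$ has gap $\delta_k$ under $\mu'$ if $a_1\ne1$, and under $\mu''$ if $a_1=1$. By Lemma I.1(a),
$$\mathbb E_{\mu'}\big[f\,\mathbb I[a_1\ne1]\big]\le p,\qquad \mathbb E_{\mu''}\big[f\,\mathbb I[a_1=1]\big]\le p .$$
Lemma I.1(b) then gives $\mathbb E_xf\le5p$. Using $1-f\le(1-f_x)+(1-f_{x'})$ and Lemma I.1(b) once more,
$$\Pr_x(Z^c)+\Pr_{x'}(Z^c)\ge0.9(1-5p)-p\ge1/2 .$$
Integrating over $x\in[1/4,1/2]$ shows that the average of $\Pr_x(Z^c)$ over $[1/4,3/4]$ is at least $1/8$. Sum over the $\Lambda$ windows and choose an $x$ at which the sum is at least its average. ∎

*Proof of Remark 4.7.* Suppose the regret is bounded only at $U$. Take $u_0=1$ and $u_k=\lfloor\sqrt{\kappa Uu_{k-1}}\rfloor$. Then $u_k\le(\kappa U)^{1-2^{-k}}\le U$ whenever $2^k\le\Lambda$. Also $u_k-u_{k-1}\ge\frac12\sqrt{\kappa Uu_{k-1}}$, so $\delta_k(u_k-u_{k-1})>\Gamma\sqrt U$. Lemma I.1 therefore holds for these windows, and the three proofs are unchanged.

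For the second claim, start agents $2,\dots,M$ in state $-$, or leave them inactive. Only agent 1 then plays arms, and the proof of Theorem 4.4 gives $\mathbb EN^1_{\rm switch}\ge(J-2)\Lambda$. ∎
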